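\documentclass[aps,prl,reprint]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{From clock-limited bounds to a capacity law for finite-state receptor readouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An imprecise clock limits the number of bits carried by the time-averaged occupancy of a receptor.
A physical limit, however, must cover every way in which a downstream network could use that clock.
Here we find such a limit for a single two-state receptor at a constant concentration between $K_d$ and $K_de^L$.
The receptor is read by an arbitrary Markov network with $w$ states and unrestricted rates.
The network is driven by an independent clock of $m$ exponential steps that runs, on average, for $n$ ligand residence times.
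For all $w,m,n,L\ge1$, we prove that the Shannon capacity of the best network is $\log_2A+O(\log\log A)$ as $A\to\infty$, where
$A=\min\{w,\,L\sqrt n,\,\sqrt{Lmw},\,(L^4nmw^2)^{1/6}\}$.
Besides memory-limited, diffusion-limited, and clock-limited sensing, the law contains a fourth regime, in which a doubling of time is worth one sixth of a bit.
It also gives the memory and timing precision that are necessary and sufficient, to this accuracy, for reaching the Berg--Purcell limit in bits.
\end{abstract}

\maketitle

The random arrival of ligand limits how well a cell can measure a concentration.
Berg and Purcell~\cite{BP} expressed this limit as an estimation error, and later work extended it to other estimators and to the costs of sensing~\cite{BS,EW,GtW,HLG}.
Komorowski~\cite{Kom} recently asked for the corresponding limit in bits.
He found that the asymptotic capacity of the time-averaged occupancy grows by half a bit per doubling of the integration time, and as $\log_2\ln c_{\max}$ with the largest concentration.
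When the bound time $T_B$ is divided by the reading $T_v$ of an $m$-step stochastic clock, both kinds of growth stop.

That calculation treats one readout, $T_B/T_v$, in the limit of many independent copies.
A cell could use the same clock differently, for example by switching on different reactions at different steps.
How many bits can a receptor then deliver, and which resource sets the number?
Here we answer this question for all finite-state Markov readouts, with upper and lower bounds that match up to a doubly logarithmic term.

As in Ref.~\cite{Kom}, the receptor binds ligand at rate $k_+c$ and releases it at rate $k_-$, with $K_d=k_-/k_+$.
The concentration $c\in[K_d,c_{\max}]$ is constant during a measurement, and the receptor starts unbound.
An independent clock passes through $m$ independent exponential steps, whose means add up to at most $T$.
Equal steps give the Erlang clock, of relative precision $1/\sqrt m$.
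We write
\begin{equation}
\theta=\ln\frac{c}{K_d},\qquad L=\ln\frac{c_{\max}}{K_d},\qquad n=k_-T .
\end{equation}

A \emph{readout} is a Markov jump process with $w$ states and a fixed initial state.
Its rates may depend arbitrarily on the receptor state and on the current clock step.
Each binding, unbinding, or tick may also trigger a random jump, with probabilities that have the same freedom.
None of these rates or probabilities depends on $c$.
The output $Y$ is the readout state after the last tick.
Let $C^*$ be the supremum of the mutual information $I(\theta;Y)$ over input distributions, readouts, and mean step durations.

\emph{Theorem.}---There is a universal constant $\kappa$ such that, for all integers $w,m\ge1$ and all real $n,L\ge1$,
\begin{equation}
-10\log_2\Lambda-\kappa\;\le\;C^*-\log_2A\;\le\;\tfrac53\log_2\Lambda+\kappa ,
\label{eq:main}
\end{equation}
where $\Lambda=\ln(A+2)$ and
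\begin{equation}
A=\min\Big\{w,\;L\sqrt n,\;\sqrt{Lmw},\;(L^4nmw^2)^{1/6}\Big\}.
\label{eq:A}
\end{equation}
The lower bound is achieved with the Erlang clock.

Thus $A$ is the number of concentration levels that the best readout resolves, up to powers of $\ln A$.
The first three limits in Eq.~\eqref{eq:A} hold with explicit constants (Supplementary Secs.~S1 and S2):
\begin{equation}
2^{C^*}\le\min\Big\{w,\;1+\tfrac L2\sqrt{n+1},\;1+\tfrac12\sqrt{Lmw}\Big\}.
\label{eq:explicit}
\end{equation}

The theorem has three consequences, each valid to the accuracy of Eq.~\eqref{eq:main}.

\emph{(1) A sixth of a bit per doubling.}
Let $u=w/L$ be the number of states per $e$-fold of concentration, and suppose $m\le u$. Then
\begin{equation}
\frac AL=
\begin{cases}
n^{1/2}, & n\le u\sqrt m,\\
(nmu^2)^{1/6}, & u\sqrt m\le n\le um^2,\\
(mu)^{1/2}, & n\ge um^2 .
\end{cases}
\end{equation}
The diffusion-limited and clock-limited regimes are separated by a range of times spanning a factor $m^{3/2}$.
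Within it, an additional bit costs a $64$-fold increase in time or clock steps, or an eightfold increase in memory.
The final plateau grows as $\frac12\log_2m$, as does the plateau of $T_B/T_v$.

\emph{(2) The price of the Berg--Purcell limit.}
The ideal value $A=L\sqrt n$ is reached exactly when
\begin{equation}
w\ge L\sqrt n\qquad\text{and}\qquad w\sqrt m\ge Ln .
\end{equation}
The first condition says that the answer fits in memory.
The second is an exchange rate: halving the timing error halves the memory needed to compute the answer.

\emph{(3) Clock noise alone imposes no ceiling.}
Even a single exponential step gives $A=L\sqrt n$ once $w\ge Ln$.
The growth with $T$ and with $\ln c_{\max}$ then persists.
Saturation in time follows from limiting the memory, and the clock determines its level, which lies between $\frac12\log_2(Lw)$ and $\log_2w$ when $L\le w$.

Two edges of this law have counterparts in statistics, where they are known up to constant factors.
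Without a clock and with unlimited data, a $w$-state machine estimates the bias of a coin to accuracy $w^{-1/2}$~\cite{Sam,LR,BOS}.
With an exact time index and $n$ samples, Wu, Wang, and Deng~\cite{WWD} recently obtained accuracy $\max\{w^{-1},n^{-1/2}\}$.
At fixed $L$, these correspond to $m=1$, $n\to\infty$ and to $m\to\infty$.
For the different task of testing two biases with an exact time index, Braverman, Garg, and Zamir~\cite{BGZ} found a memory threshold at bias $n^{-1/3}$.
In sensing, Govern and ten Wolde~\cite{GtW} showed that receptors, readout molecules, and fuel limit a push--pull network separately.
Equation~\eqref{eq:A} treats the clock as a graded resource, and its last term shows that time, memory, and clock steps can compensate for one another.

The upper bound rests on two sum rules for the Fisher information (FI) $\FI(\theta)$ that $Y$ carries about $\theta$.
Every readout satisfies
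\begin{equation}
\int_{-\infty}^{\infty}\FI(\theta)\,d\theta\le mw ,
\label{eq:sum1}
\end{equation}
and, if $m\le n$, also
\begin{equation}
\int_0^L\FI(\theta)^{3/2}d\theta\le\kappa\big[L+w\sqrt{mn}\,\ln^5(n+2)\big].
\label{eq:sum2}
\end{equation}
Equation~\eqref{eq:sum1} follows by representing each clock step as a random spanning forest (Supplementary Sec.~S2), in the spirit of earlier matrix-tree bounds~\cite{LR,OH}.
Equation~\eqref{eq:sum2} is the main difficulty (Supplementary Sec.~S3).
We order the states by their score, the $\theta$-derivative of their log probability.
A step gains information by sorting trajectories across thresholds in this order.
Fomin's identity~\cite{Fomin} shows that sorting at well-separated thresholds uses nearly disjoint branches of the forest, so the costs add.
The gains of successive steps are then controlled by comparing a spread with a second moment, an idea taken from the solution of the maximum overhang problem~\cite{PPTWZ}.

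The optimal readout shows where the exponent $1/6$ comes from (Supplementary Sec.~S4).
Take $L$ of order one, ignore logarithms, and aim at $a$ levels.
The readout divides the concentration range into $s$ windows and lets the clock visit them in turn, so that all windows share the same working states.
Each visit takes time $a^2$ and uses $g^2$ clock steps.
A counter restricted to one window needs about $a^2/(sg^2)$ states, and its readings are added on a circular dial with $g$ positions.
Hence
\begin{equation}
n\sim sa^2,\qquad m\sim sg^2,\qquad w\sim\frac{a^2}{sg},
\end{equation}
and $nmw^2\sim a^6$ for any choice with $sg\le a$.
The dial gives the estimate only modulo a period.
We remove this ambiguity from fine scales to coarse ones, as in Ref.~\cite{WWD} and in phase estimation~\cite{Kitaev}.

The upper bound extends to any independent Markov clock with $m$ jumps on average, to concentrations below $K_d$, and to sensors with many receptors, with parameters as specified in Supplementary Sec.~S5.
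The matching construction is for one receptor.
It uses irreversible reactions, some as fast as $k_+c_{\max}$, so limits on energy or reaction speed may lower the capacity further.
Its constants are large, and at the one or two bits typical of experiments Eq.~\eqref{eq:explicit} is the useful statement.
We do not know whether the $\log\log A$ terms can be removed.

Within this model, clock noise becomes a limit on information in combination with finite memory.
Time, memory, and timing precision together then fix the number of resolvable concentrations, up to logarithmic factors, for the best possible downstream network.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\large\bfseries Supplemental Material}\\[4pt]
{\itshape From clock-limited bounds to a capacity law for finite-state receptor readouts}
\end{center}
\medskip

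Sections S1--S3 prove the upper bound of the theorem, Sec.~S4 proves the lower bound, and Sec.~S5 gives the extensions.
We set $k_-=1$, so the binding rate is $e^\theta$ and the mean step durations satisfy $\sum_j\tau_j\le n$.
The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $\E[Z;\mathcal E]$ means $\E[Z\mathbf 1_{\mathcal E}]$.

\section*{S1. From FI to single-receptor capacity}

\subsection*{S1.1 A bound that needs no many-copy limit}

Let $P_\theta$ be the output law, and put $\Sigma=\sum_y\max_{\theta\in[0,L]}P_\theta(y)$.
Each $P_\theta$ has relative entropy at most $\log_2\Sigma$ from the distribution $\max_\theta P_\theta(y)/\Sigma$~\cite{Sht}.
Hence $I(\theta;Y)\le\log_2\Sigma$ for every input distribution.
Now $2\max_\theta P_\theta(y)\le P_0(y)+P_L(y)+\int_0^L|\partial_\theta P_\theta(y)|\,d\theta$, and $\sum_y|\partial_\theta P_\theta(y)|\le\sqrt{\FI(\theta)}$ by Cauchy--Schwarz. Therefore
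\begin{equation}
I(\theta;Y)\le\log_2\Big(1+\frac12\int_0^L\sqrt{\FI(\theta)}\,d\theta\Big).
\label{S:cap}
\end{equation}

\subsection*{S1.2 Scores and the Berg--Purcell term}

Let $X_j$ be the joint state of receptor and readout just after tick $j$.
Step $j$ is an absorbing Markov chain.
Its transient states are the $2w$ joint states, and its sinks are a second copy of them.
From every transient state it is absorbed at total rate $1/\tau_j$, and the sink records $X_j$.
The \emph{binding edges} have rates proportional to $e^\theta$ and leave only the $w$ unbound states.
All other rates are independent of $\theta$.

Let $N_j$ be the number of bindings and $U_j$ the unbound time in step $j$.
The $\theta$-derivative of the log likelihood of the path in this step is $\eta_j=N_j-e^\theta U_j$.
For a fixed starting distribution and a fixed set $\mathcal E$ of paths,
\begin{equation}
\partial_\theta\Pp(\mathcal E)=\E[\eta_j;\mathcal E].
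\label{S:deriv}
\end{equation}
In particular $\E[\eta_j\,|\,X_{j-1}]=0$.
The score $S_j=\partial_\theta\ln\Pp_\theta(X_j)$ has mean zero and satisfies $S_0=0$ and
\begin{equation}
S_j=\E[S_{j-1}+\eta_j\,|\,X_j]=\E[\eta_1+\dots+\eta_j\,|\,X_j].
\label{S:score}
\end{equation}
The sum of the $\eta_j$ is a stopped compensated counting process, so its variance is the mean number of bindings.
Bindings exceed unbindings by at most one, and unbindings occur at rate at most one. Since $Y$ is a function of $X_m$,
\begin{equation}
\FI(\theta)\le\E S_m^2\le\sum_j\E N_j\le\min\{n+1,\;ne^\theta\}.
\label{S:BP}
\end{equation}
With Eq.~\eqref{S:cap} this gives the second term of Eq.~\eqref{eq:explicit}. The first term holds because $Y$ takes $w$ values.

\subsection*{S1.3 Tail of the score in one step}

Put $\sigma_j=\sqrt{1+\tau_j}$ and drop the index $j$.
For $|v|\le\frac12$, the likelihood ratio $(1+v)^Ne^{-ve^\theta U}$ has mean at most one, and $v-\ln(1+v)\le v^2$.
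Thus $\E e^{v\eta-v^2N}\le1$, and Cauchy--Schwarz gives $\E e^{v\eta/2}\le(\E e^{v^2N})^{1/2}$.
The count $N$ is stochastically at most one plus a geometric variable of mean $\tau$.
For $v=\pm1/(2\sigma)$ this gives $\E e^{v^2N}\le e^{v^2}/[1-\tau(e^{v^2}-1)]<2$. From any starting state, therefore,
\begin{equation}
\E\,e^{|\eta_j|/(4\sigma_j)}\le3 .
\label{S:tail}
\end{equation}

\section*{S2. Spanning forests and the first sum rule}

Fix a step.
A \emph{forest} $F$ chooses one outgoing edge at each transient state without creating a cycle.
Following these edges from a state traces its \emph{branch}, which ends at a sink.
Give $F$ a probability proportional to the product of its rates.
If $\nu(F)\in[0,w]$ is its number of binding edges, then
\begin{equation}
\Pp_\theta(F)=\alpha(F)\,e^{\theta\nu(F)-\psi(\theta)},\qquad
\psi'=\E\nu\in[0,w],\qquad\psi''=\operatorname{Var}\nu,\qquad
\int_{\mathbb R}\psi''\,d\theta\le w,
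\label{S:forest}
\end{equation}
with $\alpha$ independent of $\theta$.
We use two published facts. Here $\mathrm{LE}(\omega)$ is the path $\omega$ with its loops erased in chronological order.

\emph{Wilson's theorem}~\cite{Wilson}.
The branch from $x$ has the law of $\mathrm{LE}(\omega)$, where $\omega$ is the path of the chain started at $x$.
Conditional on $F$ containing a union $H$ of branches, the same holds with the branch and the path stopped on reaching $H$ or a sink.

\emph{Fomin's identity} (Ref.~\cite{Fomin}, Theorem~6.1, for two paths).
Let $\Pi(x,y)$ be the probability of absorption at $y$ from $x$.
Let $\omega,\omega'$ be independent paths from $x,x'$.
For sinks $y\ne y'$, let $\Omega(y,y')$ be the probability that they end at $y$ and $y'$, respectively, and that $\omega'$ avoids $\mathrm{LE}(\omega)$. Then
$\Pi(x,y)\Pi(x',y')-\Pi(x,y')\Pi(x',y)=\Omega(y,y')-\Omega(y',y)$.
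Dropping the last term gives
\begin{equation}
\Pp\big(\omega\text{ ends at }y,\ \omega'\text{ ends at }y',\ \omega'\text{ meets }\mathrm{LE}(\omega)\big)\le\Pi(x,y')\,\Pi(x',y).
\label{S:Fomin}
\end{equation}
For $x=x'$ this is immediate.

By Wilson's theorem, $X_j$ can be generated as the sink of $X_{j-1}$ in an independent forest.
FI adds over independent variables and cannot increase under a map, so $\E S_j^2\le\E S_{j-1}^2+\psi_j''$.
Summing over $j$ and using Eq.~\eqref{S:forest} proves Eq.~\eqref{eq:sum1}.
Cauchy--Schwarz and Eq.~\eqref{S:cap} then give the third term of Eq.~\eqref{eq:explicit}.

\section*{S3. The second sum rule}

In Secs.~S3.1--S3.3 we assume $m\le n$ and put $\lambda=\ln(n+2)$ and $\eps=(2n)^{-4}$.

\subsection*{S3.1 Threshold crossings}

Fix $\theta$ and a step $j$. Write $S=S_{j-1}$, $S'=S_j$, $\eta=\eta_j$, and $\sigma=\sigma_j$.
For a real threshold $t$, let $\chi_t=\mathbf 1_{\{S'>t\}}-\mathbf 1_{\{S>t\}}$ and
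\begin{equation}
J(t)=\E|\chi_t|,\qquad G(t)=\E[\eta\chi_t],\qquad D(t)=\E\big[|S-t|\,|\chi_t|\big].
\end{equation}
These are the probability of crossing $t$, the fresh score carried across, and the old score lost in crossing.

Define $\varphi_j(t)=\E(S_j-t)_+$.
By Eq.~\eqref{S:score}, $\varphi_j(t)=\E[S+\eta-t;\,S'>t]$.
Since $\eta$ has conditional mean zero, $\varphi_{j-1}(t)=\E[S+\eta-t;\,S>t]$. Subtracting,
\begin{equation}
\varphi_j(t)-\varphi_{j-1}(t)=G(t)-D(t).
\label{S:gain}
\end{equation}
Let $\mathcal T_j=\{t:G(t)-D(t)\ge\eps\}$, and on this set put $\beta(t)=G(t)/J(t)$.

Set $B=4\sigma\ln(1200\sigma/\eps)\lesssim\sigma\lambda$.
Equation~\eqref{S:tail} gives $\E(|\eta|-B)_+\le\eps/100$, so every event $\mathcal B$ satisfies
\begin{equation}
\E[|\eta|;\mathcal B]\le B\,\Pp(\mathcal B)+\eps/100 .
\label{S:trunc}
\end{equation}
On $\mathcal T_j$ it follows that $G$ and $\beta$ lie in $[\eps,2B]$ and that $J$ lies in $[\eps/(2B),1]$.
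Each of these ranges contains $O(\lambda)$ dyadic scales.

\subsection*{S3.2 One step can gain at only a few thresholds}

\emph{Lemma 1.}
There is a continuous function $\Gamma_j\ge0$ such that
\begin{equation}
\int_{\mathcal T_j}\beta(t)^2\,dt\le\Gamma_j(\theta)\quad\text{for every }\theta,
\qquad
\int_{\mathbb R}\Gamma_j(\theta)\,d\theta\lesssim\lambda^4w\sigma_j .
\end{equation}

\emph{Proof.}
Cover $\mathcal T_j$ by classes indexed by $(J_0,G_0,\pm)$.
Here $J_0$ is a power of two, $G_0\in\{\eps,2\eps,4\eps,\dots\}$, and members of the class satisfy
$J_0\le J(t)<2J_0$ and $G_0\le G(t)<2G_0$.
For the sign $+$ we also require $\E[\eta;\,S\le t<S']\ge G_0/2$, and for the sign $-$ we require $\E[-\eta;\,S'\le t<S]\ge G_0/2$.
One of these holds because the two expectations add up to $G(t)$.
A list of $O(\lambda^2)$ indices, independent of $\theta$, suffices.

Fix a class of sign $+$, and put
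\[
\beta_0=G_0/J_0,\qquad \ell=100B,\qquad h=\ln(5B/\eps)\lesssim\lambda .
\]
Let $t_1<\dots<t_q$ be members of the class with gaps at least $\ell$, and set $t_0=-\infty$ and $t_{q+1}=+\infty$.
We bound $q$ in four steps.

\emph{(i) Crossings are local.}
Since $D(t_i)<2G_0$, Markov's inequality gives
\begin{equation}
\Pp\big(\chi_{t_i}\ne0,\ |S-t_i|\ge d\big)\le2G_0/d\qquad(1\le i\le q,\ d>0).
\label{S:far}
\end{equation}
Let $\mathcal E_i=\{t_{i-1}<S\le t_i<S'\le t_{i+1}\}$.
An upward crossing of $t_i$ outside $\mathcal E_i$ crosses either $t_i$ or $t_{i+1}$ from a distance of at least $\ell$.
Such crossings have probability at most $4G_0/\ell$. By Eq.~\eqref{S:trunc},
\begin{equation}
\E[\eta;\mathcal E_i]\ge(0.5-0.04-0.01)\,G_0=0.45\,G_0,\qquad\Pp(\mathcal E_i)\le2J_0 .
\label{S:local}
\end{equation}

\emph{(ii) Distant crossings rarely meet.}
Let $\omega,\omega'$ be independent paths, each started from the law of $X_{j-1}$, and let $k\le i-3$.
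Sum Eq.~\eqref{S:Fomin} over the starting states and sinks allowed by $\mathcal E_k$ and $\mathcal E_i$.
Then apply Eq.~\eqref{S:far} at $t_i$ and at $t_{k+1}$:
\begin{align}
\Pp\big(\omega\in\mathcal E_k,\ \omega'\in\mathcal E_i,\ \omega'\text{ meets }\mathrm{LE}(\omega)\big)
&\le\Pp(S\le t_k,\,S'>t_i)\;\Pp(S>t_{i-1},\,S'\le t_{k+1})\nonumber\\
&\le\frac{4G_0^2}{\ell^2(i-k)(i-k-2)} .
\label{S:meet}
\end{align}

\emph{(iii) A forest with many crossings.}
Start from the empty partial forest $H$ and examine $i=1,4,7,\dots$ in order, up to $q$.
Let $\mathcal F_i$ be the event that a fresh path lies in $\mathcal E_i$ and avoids the transient states of the current $H$.
\emph{Accept} $i$ if $\E[\eta;\mathcal F_i]\ge G_0/4$, with $H$ held fixed.
In that case Eq.~\eqref{S:trunc} gives
\begin{equation}
\frac{G_0}{5B}\le\Pp(\mathcal F_i)\le2J_0 ,
\label{S:accept}
\end{equation}
and we draw a path conditioned on $\mathcal F_i$ and add its loop erasure to $H$.
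Otherwise we leave $H$ unchanged.
At the end we draw $F$ from $\Pp_\theta(\,\cdot\,|\,F\supset H)$.
Call its overall law $Q$, and let $r$ be the mean number of accepted indices.

We claim that $r\ge q/6$.
By Eq.~\eqref{S:accept}, the path drawn at an accepted index $k$ lies in $\mathcal E_k$ and, given the past, has density at most $5B/G_0$ relative to an unconditioned path.
By Eq.~\eqref{S:meet}, the mean over $H$ of $\Pp(\mathcal E_i\setminus\mathcal F_i)$ is therefore at most
\[
\frac{5B}{G_0}\,\frac{4G_0^2}{\ell^2}\sum_{v\ge1}\frac1{3v(3v-2)}\le\frac{G_0}{500B}.
\]
If $i$ is rejected, Eqs.~\eqref{S:local} and \eqref{S:trunc} force $\Pp(\mathcal E_i\setminus\mathcal F_i)\ge0.19\,G_0/B$.
By Markov's inequality this has probability below $\frac12$.
At least $q/3$ indices are examined, which proves the claim.

\emph{(iv) That forest has too many binding edges.}
Freeze $H$, the set $\mathcal E_i$, and the starting distribution.
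Let $X$ have that distribution and be independent of $F$.
By Wilson's theorem, $\Pp_\theta(\mathcal F_i)=\Pp_\theta(\widetilde{\mathcal F}_i\,|\,F\supset H)$ for all $\theta$.
Here $\widetilde{\mathcal F}_i$ is the event that the branch from $X$ has the endpoints required by $\mathcal E_i$ and avoids the transient states of $H$.
Take the logarithmic derivative of both sides, using Eqs.~\eqref{S:deriv} and \eqref{S:forest}. At an accepted index,
\begin{equation}
\E[\nu\,|\,F\supset H,\,\widetilde{\mathcal F}_i]-\E[\nu\,|\,F\supset H]=\frac{\E[\eta;\mathcal F_i]}{\Pp(\mathcal F_i)}\ge\frac{\beta_0}8 .
\end{equation}
The first term on the left is the average of $\E[\nu\,|\,F\supset H']$ over the enlarged partial forest $H'$.
Telescoping gives $\E_Q\nu-\psi'(\theta)\ge r\beta_0/8$.

Each acceptance conditions on an event of probability at least $e^{-h}$.
By the chain rule, the relative entropy of $Q$ from $\Pp_\theta$ is at most $rh$ nats.
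The Gibbs variational inequality then gives, for $z>0$,
\begin{equation}
V(\theta,z):=\psi(\theta+z)-\psi(\theta)-z\psi'(\theta)=\ln\E\,e^{z(\nu-\psi'(\theta))}\ge\frac{zr\beta_0}8-rh .
\end{equation}
With $z=16h/\beta_0$ we obtain $q\le6V(\theta,z)/h$.

Now choose the $t_i$ to be a maximal $\ell$-separated subset of the class.
The class then has measure at most $2\ell q$, and $\beta\le2\beta_0$ on it.
Its contribution to $\int\beta^2dt$ is at most $48\ell\beta_0^2V(\theta,z)/h$.
For a class of sign $-$, the same argument applies with $\mathcal E_i=\{t_{i-1}<S'\le t_i<S\le t_{i+1}\}$ and with the signs of $\eta$ and $\nu$ reversed. It gives the same bound with $V(\theta,-z)$.

Let $\Gamma_j$ be the sum of these bounds over all class indices.
Taylor's formula and Eq.~\eqref{S:forest} give $\int_{\mathbb R}V(\theta,\pm z)\,d\theta\le wz^2/2$.
Each index thus contributes $O(\ell hw)=O(\lambda^2\sigma w)$ to $\int\Gamma_j\,d\theta$, and there are $O(\lambda^2)$ indices. \hfill$\square$

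\subsection*{S3.3 Accumulating the gains}

Because a step can also lose information, we follow the running maximum $\Phi_j=\max\{\varphi_0,\dots,\varphi_j\}$.
It is convex and piecewise linear, equals $-t$ far to the left, and vanishes far to the right.
Hence $\mu_j=\Phi_j''$ is a finitely supported probability measure of mean zero, and $\Phi_j(t)=\int(t'-t)_+\,d\mu_j(t')$.
Define its second moment and its spread by
\begin{equation}
M_j=\int t^2d\mu_j=2\int(\Phi_j-\Phi_0)\,dt,\qquad
W_j=\int\Phi_j\,d\mu_j=\frac12\iint|t-t'|\,d\mu_j\,d\mu_j\le\sqrt{M_j}.
\end{equation}
Then $M_0=W_0=0$, and $\FI(\theta)\le\E S_m^2\le M_m$ because $\varphi_m\le\Phi_m$.
The increment $\Delta_j=\Phi_j-\Phi_{j-1}\ge0$ has compact support. Integration by parts gives
\begin{equation}
M_j-M_{j-1}=2\int\Delta_j\,dt,\qquad
W_j-W_{j-1}=\rho_j(\mathbb R),\qquad
d\rho_j:=(\Delta_j')^2dt+2\Delta_j\,d\mu_j .
\end{equation}
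Where $\Delta_j(t)>0$ we have $\Phi_j(t)=\varphi_j(t)$, so $\Delta_j(t)\le G(t)-D(t)$ by Eq.~\eqref{S:gain}.
In particular $\{\Delta_j\ge\eps\}\subset\mathcal T_j$.

\medskip
\emph{Lemma 2.}
$\displaystyle\int_{\{\Delta_j\ge\eps\}}\frac{\Delta_j(t)^2}{\beta(t)^2}\,dt\lesssim\lambda\,(W_j-W_{j-1})$.

\medskip
\emph{Proof.}
Fix $t$ with $\Delta:=\Delta_j(t)\ge\eps$, and let $I_t=[t-8\beta,t+8\beta]$.
Since $D\le G=\beta J$, crossings that start farther than $2\beta$ from $t$ have probability at most $J/2$.
Thus $\Pp(|S-t|\le2\beta)\ge J/2$, and
\[
\varphi_{j-1}(t+8\beta)+\varphi_{j-1}(t-8\beta)-2\varphi_{j-1}(t)=\E(8\beta-|S-t|)_+\ge3G .
\]
We have $\Phi_j\ge\varphi_{j-1}$ everywhere and $\Phi_j(t)\le\varphi_{j-1}(t)+G$.
The same second difference of $\Phi_j$ is therefore at least $G$.
It is also at most $8\beta\mu_j(I_t)$, so $\mu_j(I_t)\ge J/8$.

If $\Delta_j\ge\Delta/2$ throughout $I_t$, then $\rho_j(I_t)\ge\Delta J/8\ge\Delta^2/(8\beta)$.
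Otherwise $\Delta_j$ falls by $\Delta/2$ within a distance $8\beta$, and $\int_{I_t}(\Delta_j')^2\ge\Delta^2/(32\beta)$.
In both cases $\Delta^2/\beta^2\le32\rho_j(I_t)/\beta$.
On a dyadic range $\beta_0\le\beta<2\beta_0$ this is at most $32\rho_j([t-16\beta_0,t+16\beta_0])/\beta_0$, whose integral over $t$ is $1024\,\rho_j(\mathbb R)$.
There are $O(\lambda)$ such ranges. \hfill$\square$

\medskip
By Cauchy--Schwarz, Lemmas 1 and 2 give
\begin{equation}
\int_{\{\Delta_j\ge\eps\}}\Delta_j\,dt\lesssim\sqrt{\lambda\,\Gamma_j(\theta)\,(W_j-W_{j-1})}.
\label{S:step}
\end{equation}
To bound the remaining thresholds, note that
\begin{equation}
\sum_j\sigma_j\le\sqrt{m(m+n)}\le\sqrt{2mn}\le2n .
\label{S:sigmas}
\end{equation}
Equations~\eqref{S:score} and \eqref{S:tail} then give $\E S_j^4\lesssim n^4$.
Since $\Delta_j\le\varphi_j-\varphi_0\le\E S_j^4/|t|^3$, the set $\{\Delta_j<\eps\}$ contributes $O(\eps^{2/3}n^{4/3})$ to $\int\Delta_j\,dt$.
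Over $m\le n$ steps this adds up to $O(1)$.

Sum Eq.~\eqref{S:step} over $j$, apply Cauchy--Schwarz again, and use $W_m\le\sqrt{M_m}$:
\begin{equation}
M_m\lesssim1+\Big(\lambda\sum_j\Gamma_j\Big)^{1/2}M_m^{1/4},
\qquad\text{so}\qquad
\FI(\theta)^{3/2}\le M_m^{3/2}\lesssim1+\lambda\sum_j\Gamma_j(\theta).
\end{equation}
Integrating over $\theta$ with Lemma 1 and Eq.~\eqref{S:sigmas} proves Eq.~\eqref{eq:sum2}.

\subsection*{S3.4 The upper bound on capacity}

If $A$ equals one of the first three terms of Eq.~\eqref{eq:A}, then Eq.~\eqref{eq:explicit} gives $C^*\le\log_2A+1$.
Suppose instead that the fourth term is strictly smallest.
Then $m<n$, since otherwise that term would be at least $(L\sqrt n)^{2/3}w^{1/3}\ge\min\{L\sqrt n,w\}$.
Also $n\le A^6$, and $A^3\ge L^2w\ge L^2A$ gives $L\le A$.
By H\"older's inequality and Eq.~\eqref{eq:sum2},
\begin{equation}
\int_0^L\sqrt{\FI}\,d\theta\le L^{2/3}\Big(\int_0^L\FI^{3/2}d\theta\Big)^{1/3}\lesssim L+\lambda^{5/3}A\lesssim\Lambda^{5/3}A .
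\end{equation}
Equation~\eqref{S:cap} now gives the upper bound in Eq.~\eqref{eq:main}.

\section*{S4. A readout that attains the law}

\subsection*{S4.1 Reduction to estimation}

The clock now has equal steps.
We may assume that $A$ exceeds a large universal constant, since $C^*\ge0$.
We may also assume $L\le w$, because replacing a larger $L$ by $w$ leaves $A=w$.
Then $L\le A\le w$. The numbers $a_0=A/L$ and $u=w/L$ satisfy
\begin{equation}
a_0\le u,\qquad a_0^2\le n,\qquad a_0^2\le mu,\qquad a_0^6\le nmu^2 .
\label{S:a0}
\end{equation}

Take $\theta$ uniform on $[0,L_1]$, where $L_1=\lceil L/4\rceil\le L$.
Suppose a function of $Y$ lies within $d$ of $\theta$ with probability at least $1-\gamma$.
If $Y$ and $\theta$ were independent, this event would have probability at most $2d/L_1$.
Data processing for relative entropy therefore gives
\begin{equation}
I(\theta;Y)\ge(1-\gamma)\log_2\frac{L_1}{2d}-1 .
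\label{S:Fano}
\end{equation}
Below, $\gamma=O(1/\Lambda)$ and the logarithm is $O(\Lambda)$, so the factor $1-\gamma$ costs $O(1)$ bits.
We call a probability \emph{negligible} if it is $O(A^{-10})$.
The letters $K$ and $K'$ denote sufficiently large universal constants, chosen in that order.

\subsection*{S4.2 Finding the order of magnitude}

An index $k$ starts at $L_1$ and, while $k>1$, moves to $k-1$ at rate $e^k$.
It freezes at the first binding. This takes $2L_1\le w$ states.
The probability of freezing at a given $k>1$ is at most $e^{\theta-k}$, and the probability of moving below a given $k$ is at most $e^{k-\theta}$.
The frozen value therefore satisfies
\begin{equation}
\Pp(|k-\theta|>\ln\Lambda)\le5/\Lambda .
\label{S:coarse}
\end{equation}

If $a_0<\Lambda^9$, this readout already suffices.
The clock ends before the first binding with probability $(1+ne^\theta/m)^{-m}\le e^{-\theta}$.
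The average over $\theta$ is at most $1/L_1=O(1/\Lambda)$, because $L>A/\Lambda^9$.
Equation~\eqref{S:Fano} with $d=\ln\Lambda$ gives the lower bound in Eq.~\eqref{eq:main}.

From now on $a_0\ge\Lambda^9$.
The readout keeps $k$ and runs a reference reaction at rate $e^k$ whenever the receptor is unbound.
Record a binding as $1$ and a reference event as $0$.
By the strong Markov property, these bits are independent with mean
\[
p=\frac{e^\theta}{e^\theta+e^k}.
\]
Since $\theta\ge0$, the wait for each bit is dominated by a sum of two unit exponentials, whatever the past.
It remains to estimate $p$.

\subsection*{S4.3 One round of counting}

A \emph{round} with parameters $(b,p_0,\delta)$, where $b\le A^3$ is a positive integer, is a truncated version of Samaniego's estimator~\cite{Sam}.
A counter $Z$ starts at the integer nearest to $bp_0$.
On receiving a bit $\xi$, it moves to $Z+\xi-\xi'$, where $\xi'$ is an independent Bernoulli variable of mean $Z/b$.
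Equivalently, $Z$ counts the ones in an urn of $b$ bits, and each new bit replaces a random old one.
A stage index advances with probability $1/b$ per bit, and the round halts after $\lceil K\Lambda\rceil$ advances.
The round \emph{aborts} if $|Z-bp_0|$ ever exceeds $b\delta+K\sqrt{b\Lambda}$.
Its number of states is
\begin{equation}
O\big(\Lambda(b\delta+\sqrt{b\Lambda})\big).
\label{S:round}
\end{equation}

First ignore the abort rule.
Outside a negligible event, the round reads between $Kb\Lambda/2$ and $2Kb\Lambda$ bits and replaces every original entry of the urn.
This event does not depend on the values of the bits.
The final $Z$ is thus $\mathrm{Binomial}(b,p)$, up to a negligible error in total variation.

After any fixed number of bits, condition on how many entries have been replaced.
Then $Z$ is a hypergeometric variable plus a binomial one, with mean between its initial value and $bp$.
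Apply Hoeffding's inequality~\cite{Hoeff} to both terms and take a union bound over the bits.
It follows that aborting has negligible probability when $|p-p_0|\le\delta$.

We assign the round a fixed block of
\begin{equation}
\lceil K'\Lambda(1+bm/n)\rceil
\label{S:block}
\end{equation}
consecutive clock steps.
The block has at least $K'\Lambda$ steps and mean duration at least $K'\Lambda b$.
Outside a negligible event, it lasts at least $K'\Lambda b/2$, while the required bits arrive within time $8K\Lambda b$.
The round then halts in time, holds $Z$, and passes it on at the last tick of the block.
All these statements hold conditionally on the history before the block.

The search for $k$ receives an initial block with $b=1$.
There will be $O(A^3)$ rounds.
We may therefore couple them one by one to independent binomial draws, with total failure probability $O(A^{-7})$.
After a failure the readout may behave arbitrarily within its state space.

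\subsection*{S4.4 Windows and phases}

Let $a\le A$ and $g$ be powers of two, and let $s\le a$ be a positive integer.
Divide the clock schedule into $s$ consecutive slots.
Slot $v$ serves the window centered at $p_0=v/s$.

A readout that has not yet finished begins the slot with a test round $(s^2,v/s,1/s)$.
If the round aborts, the readout idles until the next slot.
Some slot has $|p-v/s|\le1/s$, so some test is passed, outside a negligible event.
Moreover, a binomial draw lies within $K\sqrt{b\Lambda}$ of $bp$ outside a negligible event.
Passing a test therefore implies
\[
|p-p_0|\le\delta:=3K\sqrt\Lambda/s .
\]

In the first slot whose test it passes, the readout measures $fp/2$ modulo $1$ for $f=a,a/2,\dots,1$ in turn.
At frequency $f$ it performs $R=\min\{g,f\}^2$ rounds $(b,p_0,\delta)$ with $b=\lceil K\Lambda\rceil f^2/R$.
A dial with $\lceil K\sqrt{\Lambda R}\rceil$ equally spaced positions on $\mathbb R/\mathbb Z$ starts at zero.
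Each round adds $fZ/(2Rb)$ to it, rounded randomly and without bias to a neighboring position.
The sum of the $R$ counts is $\mathrm{Binomial}(Rb,p)$ with $Rb\ge K\Lambda f^2$.
By Hoeffding's inequality, the sampling error and the total rounding error are each at most $1/16$, outside a negligible event.
The dial thus ends within $1/8$ of $fp/2$.

Between frequencies the readout keeps a label $y_f\in\mathbb R/\mathbb Z$ on the grid of spacing $f/(8a)$, such that
\begin{equation}
\operatorname{dist}(y_f,\,fp/2)<\frac f{4a}.
\label{S:label}
\end{equation}
For $f=a$, rounding the dial gives an error of at most $3/16$, as required.
For $f\le a/2$, one of the antipodal points $y_{2f}/2$ and $y_{2f}/2+\frac12$ satisfies Eq.~\eqref{S:label}.
That point is less than $1/4$ from the dial, so the readout finds it by choosing the nearer of the two.
This is the reconstruction used in Refs.~\cite{Kitaev,WWD}.

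The readout holds $(k,y_1)$ until the last tick.
Since $p/2\in[0,\frac12]$, the label $y_1$ determines $p$ to within $1/(2a)$.
We have $\theta=k+\ln[p/(1-p)]$, and the derivative in $p$ is at most $4\Lambda$ on the interval where $|\theta-k|\le\ln\Lambda$.
After clipping the estimate of $p$ to this interval, Eq.~\eqref{S:coarse} gives
\begin{equation}
|\hat\theta-\theta|\le2\Lambda/a\qquad\text{with probability }1-O(1/\Lambda).
\label{S:error}
\end{equation}

\subsection*{S4.5 Counting the resources}

The clock step determines the current slot, frequency, and round.
None of these is stored, and all blocks reuse the same working states.
At frequency $f$, the label, the dial, and the round together need
\[
O\Big(\frac af\cdot\sqrt{\Lambda R}\cdot\Lambda\big(b\delta+\sqrt{b\Lambda}\big)\Big)
=O\Big(\Lambda^3\Big(\frac{af}{s\sqrt R}+a\Big)\Big)
=O\Big(\Lambda^3\Big(\frac{a^2}{sg}+a\Big)\Big)
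\]
states, by Eq.~\eqref{S:round}.
The test rounds, the idle state, and the $8a$ finished states fit within the same bound.
Storing $k$ multiplies it by $L_1\le L$.

The number of rounds is $O(\Lambda sg^2)$, and it is also $O(sa^2)=O(A^3)$.
Their sizes $b$ add up to $O(\Lambda sa^2)$.
By Eq.~\eqref{S:block}, they use $O(\Lambda^2sg^2+\Lambda^2sa^2m/n)$ clock steps.
For large $A$, the construction therefore fits whenever
\begin{equation}
m\ge\Lambda^3sg^2,\qquad n\ge\Lambda^3sa^2,\qquad w\ge\Lambda^4L\Big(a+\frac{a^2}{sg}\Big).
\label{S:fits}
\end{equation}

If $m<\Lambda^3$, the readout ignores the external ticks.
It runs its own timer of $\lceil\Lambda^3\rceil$ equal steps and total mean $n/\Lambda$, which multiplies its number of states by at most $\Lambda^4$.
The duration $T_v$ of the external clock obeys the Chernoff bound $\Pp(T_v\le t)\le\min\{1,(et/n)^m\}\le et/n$.
The internal timer thus ends first with probability at least $1-e/\Lambda$.

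Put $m'=\max\{1,m/\Lambda^3\}$, $n'=n/\Lambda^4$, and $u'=u/\Lambda^9$.
In either case, Eq.~\eqref{S:fits} shows that it suffices to have
\begin{equation}
sg^2\le m',\qquad sa^2\le n',\qquad a+\frac{a^2}{sg}\le\Lambda u' .
\label{S:need}
\end{equation}
Let $a$ be the largest power of two not exceeding $a_0/\Lambda^9$.
Equation~\eqref{S:a0} gives
\[
a\le u',\qquad a^2\le n',\qquad a^2\le m'u',\qquad a^6\le n'm'u'^2 .
\]
Put $s_0=\min\{a,m',n'/a^2\}\ge1$ and $s=\lfloor s_0\rfloor$.
Let $g$ be the largest power of two not exceeding $\sqrt{m'/s}$.
The first two conditions in Eq.~\eqref{S:need} hold, and $sg\ge\sqrt{m's_0}/3$.
For the three possible values of $s_0$, the quantity $\sqrt{m's_0}$ is at least $a$, $m'$, and $\sqrt{m'n'}/a$, respectively.
Each of these is at least $a^2/u'$.
Hence $a+a^2/(sg)\le4u'$, and the third condition holds as well.

Finally, Eqs.~\eqref{S:Fano} and \eqref{S:error}, with $L_1a\ge A/(8\Lambda^9)$, give
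\begin{equation}
C^*\ge\big(1-O(1/\Lambda)\big)\log_2\frac{L_1a}{4\Lambda}-1\ge\log_2A-10\log_2\Lambda-O(1).
\end{equation}
This completes the proof of the theorem. \hfill$\square$

\section*{S5. Extensions of the upper bound}

\subsection*{S5.1 Other clocks}

Let the clock be any time-homogeneous Markov jump process that evolves independently of the sensor and is run until absorption.
It may branch, cycle, or step backward, and the readout may depend on its state.
Suppose it makes at most $m$ jumps on average and has mean duration at most $n$.

Conditional on the sequence of states it visits, it is a clock of the type treated above, with $m_*$ steps and mean duration $n_*$.
This sequence is independent of $\theta$, so revealing it cannot reduce the mutual information.
Apply the upper bound with parameters $m_*$ and $n_*+1$.
The function $A$ is increasing and concave in $(m,n)$, and $\log_2A+\frac53\log_2\ln(A+2)$ is increasing and concave in $A$.
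By Jensen's inequality, the upper bound in Eq.~\eqref{eq:main} holds with a larger $\kappa$.

\subsection*{S5.2 Concentrations below $K_d$}

By Eq.~\eqref{S:BP}, the range $\theta<-\ln n$ contributes at most $2$ to $\int\sqrt{\FI}\,d\theta$.
The other estimates hold on any interval of $\theta$.
For inputs in $(0,c_{\max}]$, the upper bound therefore holds with $L$ replaced by $L+\ln n$ and with a larger $\kappa$.

\subsection*{S5.3 Other sensors}

Consider any clock-driven Markov sensor with $w$ states in total, receptors included, and a fixed initial state.
Assume that each reaction rate is either constant or proportional to $c$.
Assume also that the total rate of the latter reactions is at most $k_{\max}$, in every state and throughout an input range of logarithmic width $L\ge1$.
This allows many receptors, cooperativity, and feedback onto the receptors.

Measure time in units of $1/k_{\max}$, and replace $e^\theta U_j$ by the integrated binding rate.
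Then $N_j$ is dominated by a geometric variable of mean $\tau_j$, so $\FI\le n$ and Eq.~\eqref{S:tail} holds.
A forest still has at most $w$ binding edges.
Sections S1--S3 use no other property of the receptor.
Equation~\eqref{eq:explicit} and the upper bound in Eq.~\eqref{eq:main} thus hold with $n=\max\{1,k_{\max}T\}$.

\end{document}
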